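# Multiplier Windup in Distributed Model Predictive Control: The Exact Worst-Case Rate of the Asynchronous Push-sum Dual Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how many iterations the asynchronous push-sum dual gradient (APDG) algorithm needs to reach a prescribed accuracy on all distributed model predictive control (DMPC) problems with a given dual condition number $\kappa>1$. Each problem is eventually solved at an $R$-linear rate. We prove that the worst-case error after $k$ iterations is nevertheless
$$\Theta(k^{-\gamma}),\qquad \gamma=\frac12+\frac{\sqrt\kappa}{\kappa+1}.$$
This holds for every admissible digraph, delay pattern and activation schedule, and for every sufficiently small step-size. The lower bound is attained by DMPC problems with $\mathcal O(\log^3k)$ global constraints. With a fixed number $D\ge3$ of global constraints, the worst-case error is $\Theta(1/k)$, with a constant exponential in $D$. The same analysis gives the exact rate of centralized dual averaging on the orthant for every constant step-size in $(0,2/L)$.

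**Index Terms**—Distributed model predictive control, asynchronous push-sum algorithm, lazy projection, windup, worst-case convergence rate.

## I. Introduction

Model predictive control solves a new optimization problem in every sampling period. The number of iterations that fit in a period is fixed before the state is measured, so a solver must be certified over a whole family of problems.

In DMPC with global constraints, the solver commonly works on the dual problem. Accelerated dual methods [2], [3] reduce the dual gap at the rate $\mathcal O(1/k^2)$, which gives an input error of $\mathcal O(1/k)$ [4]. Building on asynchronous push-sum [5], Wang, Ren and Zheng [1] proposed the APDG algorithm for digraphs with delays. They stated an $R$-linear rate for strongly convex dual functions.

The APDG algorithm obtains its multiplier as the positive part of an accumulator, and the accumulator itself is never projected. An entry can therefore become very negative and hold its multiplier at zero for a long time, like an integrator under saturation. We ask what this windup costs: *what rate can be guaranteed from the curvature bounds, the initial residual and the network alone?*

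This use of the projection is known as lazy projection [6] or dual averaging [7], and was combined with push-sum in [8]. To our knowledge, the best available uniform guarantee for smooth problems and constant weights is an objective gap of $\mathcal O(1/k)$ [9], [10]. Under strong convexity, it gives a distance of $\mathcal O(k^{-1/2})$. Linear rates are known for different updates, which use geometrically growing weights [10] or project the stored iterate [11]. The exact rates for gradient tracking in [12] concern unconstrained problems. Long stagnation has been observed in the related linearized Bregman iteration [13], whose linear rate in [14] depends on the smallest nonzero entry of the solution. None of these results determines the uniform rate of lazy projection.

The main contributions are as follows.

(1) We prove matching upper and lower bounds of order $k^{-\gamma}$ for the last iterate of APDG. Since $1/2<\gamma<1$, the upper bound improves on the exponent in [9], [10], while allowing asynchrony and digraphs. The lower bound shows that APDG is polynomially slower in the worst case than the accelerated dual method of [4]. It uses exact gradients of one quadratic program and holds for any given schedule.

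(2) We determine the order of the worst-case error for a fixed number of constraints, and the time at which linear convergence sets in.

(3) We prove the same results for centralized dual averaging with any step-size in $(0,2/L)$.

Our proofs use the small-gain approach to gradient tracking [15] and the Fenchel coupling [16]. We read a mirror-type step as a preconditioned step in the dual space, as in [17]. Prescribing the gradients of a hard function at finitely many points is standard in worst-case analysis [18].

Sections II and III give the problem and a reformulation of the algorithm. Section IV states the rates, and Section V constructs the slow problems. Section VI gives an example, and Section VII concludes.

**Notation:** $\|\cdot\|$ is the Euclidean norm. The positive part $[\cdot]_+$ and the order $\preceq$ are entrywise, and $P_{\mathcal K}$ is the projection on $\mathcal K$. The vector $v^{\ge j}$ is obtained from $v$ by setting the entries of index less than $j$ to zero, and $v^{<j}=v-v^{\ge j}$. The constant $C\ge1$ may change from line to line. Unless stated otherwise, it depends only on $\kappa$ and the network constants of Assumption 2. Differential relations hold almost everywhere.

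## II. Problem Formulation

### A. Optimization Problem and Its Dual

As in [1], $M$ linear subsystems with states $x^i$ solve
$$\min\sum_{i=1}^MJ^i(x^i,\mathbf u^i)\quad\text{s.t.}\quad \mathbf u^i\in\mathcal U^i_T(x^i),\qquad\sum_{i=1}^M\mathfrak g^i(x^i,\mathbf u^i)\preceq\mathbf b.\tag{1}$$
Here $J^i$ is a finite-horizon quadratic cost with the Riccati terminal weight. The polytope $\mathcal U^i_T$ collects the input, state and terminal constraints. The map $\mathfrak g^i$ is linear, and $\mathbf b\in\mathbb R^D$ is the tightened global bound. The dual problem minimizes $f=\sum_if^i$ over $\lambda\succeq0$, where
$$f^i(\lambda)=\max_{\mathbf u^i\in\mathcal U^i_T(x^i)}\big\{-J^i(x^i,\mathbf u^i)-\lambda^\top(\mathfrak g^i(x^i,\mathbf u^i)-\mathbf b/M)\big\}.\tag{2}$$

Fix $G>0$ and $0<\mu<L$, and let $\kappa=L/\mu$.

**Assumption 1:** The functions $f^i$ are convex and differentiable, $\nabla f$ is $L$-Lipschitz, and $\sum_i\|\nabla f^i(0)\|\le G$. The function $f$ has a minimizer $\lambda_\star$ on the orthant and is $\mu$-strongly convex on the ball $\mathbb B$ of radius $3G/\mu$ about $\lambda_\star$.

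We require strong convexity only on a ball because bounded input sets make $\nabla f$ bounded. Each $\nabla f^i$ is also $L$-Lipschitz, since $\frac L2\|\cdot\|^2-f^i$ is convex.

### B. Network Model

We use the augmented digraph of [1]. It has $n$ nodes: the first $M$ are the subsystems, and the others hold delayed messages. Let $\mathcal A(k)$ be its nonnegative column-stochastic weight matrix at the global index $k$. Put $\Phi(k,s)=\mathcal A(k)\cdots\mathcal A(s)$, $\Phi(k,k+1)=I$ and $y(k)=\Phi(k-1,0)\mathbf 1$.

**Assumption 2:** There are constants $c_0,\underline y,\bar s>0$ and $\rho_0\in(0,1)$ with the following properties.

1. For some stochastic vectors $\pi(k)$, we have $|[\Phi(k,s)]_{ij}-\pi^i(k)|\le c_0\rho_0^{k-s}$ for $k\ge s\ge0$.
2. We have $y^i(k)\ge\underline y$ for $i\le M$.
3. The step-size $\alpha^i(k)$ lies in $[\beta,\bar s\beta]$ for active subsystems and is zero at all other nodes. At least one subsystem is active at each $k$.

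These are the properties used in [1], following [5]. We call $n,c_0,\rho_0,\underline y,\bar s$ the network constants, and fix any schedule satisfying Assumption 2.

## III. The APDG Algorithm and Its Reformulation

### A. The Algorithm

With its termination test switched off, the augmented APDG system of [1] is
$$\begin{aligned}
w^i(k+1)&=\textstyle\sum_j\mathcal A_{ij}(k)z^j(k),\\
\lambda^i(k+1)&=[w^i(k+1)]_+/y^i(k+1)\qquad(i\le M),\\
z^i(k+1)&=w^i(k+1)-\alpha^i(k)d^i(k),\\
d^i(k+1)&=\textstyle\sum_j\mathcal A_{ij}(k)d^j(k)+g^i(k+1)-g^i(k).
\end{aligned}\tag{3}$$
It starts from $z^i(0)=d^i(0)=g^i(0)=0$. For $k\ge1$, $g^i(k)=\nabla f^i(\lambda^i(k))$ at subsystems and $g^i(k)=0$ at other nodes. The input $\mathbf u^i(k)$ is the maximizer in (2) at $\lambda^i(k)$.

The centralized counterpart is
$$z_{k+1}=z_k-\beta\nabla f([z_k]_+),\qquad z_0=0.\tag{4}$$

### B. Reformulation as a Perturbed Flow

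Define
$$\delta=\frac{\kappa-1}{\kappa+1},\qquad c=\sqrt{1-\delta^2},\qquad\theta=1-c,\qquad\gamma=\frac{1+c}2.$$
Outside Section IV, we rescale $f$, $\lambda$ and $\beta$ so that $\mu=1-\delta$, $L=1+\delta$ and $G=3$. Let $\bar\Psi=3G^2/(2\mu)$.

For a locally Lipschitz curve $z:[0,\infty)\to\mathbb R^D$ with $z(0)=0$, write
$$\lambda=[z]_+,\qquad\phi=\lambda-\lambda_\star,\qquad F=f(\lambda)-f(\lambda_\star),\qquad\xi=\dot z+\nabla f(\lambda).$$
We call $z$ a *$K$-path* if there is a nonincreasing, right-continuous function $\Psi$ with values in $[0,\bar\Psi]$ such that, for all $t$,
$$\|\phi(t)\|^2\le\frac4\mu\Psi(t),\qquad\int_t^\infty\big(\|\xi\|^2+[\Psi-F]_+\big)\le K\Psi(t).\tag{5}$$
In particular, $\lambda(t)\in\mathbb B$.

**Lemma 1:** Under Assumptions 1 and 2, the following claims hold.

(1) Let $\beta\le1/C$. There are times $t_k\in[\beta k/C,C\beta k]$, independent of the $f^i$, and a $K$-path with $K\le C\beta$ such that
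$$\|\lambda^i(k+1)-\lambda(t_k)\|\le C\sqrt{\Psi(t_k)},\qquad i\le M.\tag{6}$$
If $\nabla f(\lambda_\star)=0$, the right-hand side can be replaced by $C\beta\sqrt{\Psi(t_k)}$.

(2) Let $\beta\in(0,2/L)$. The linear interpolation of (4) with $z(\beta k)=z_k$ is a $K$-path with $\Psi(\beta k)=F(\beta k)$. Here $K$ depends only on $\kappa$ and $\beta$.

*Proof:* See Appendix I. ∎

## IV. Worst-Case Convergence Analysis

Let $\hat k=\beta Lk$. Define the normalized worst-case error
$$\mathcal E_D(k)=\frac LG\,\sup\,\max_{i\le M}\|\lambda^i(k)-\lambda_\star\|,$$
where the supremum is over all functions on $\mathbb R^D$ satisfying Assumption 1.

**Theorem 1:** Under Assumption 2, there are $\beta_0>0$ and $C$, depending only on $\kappa$ and the network constants, such that for $0<\beta L\le\beta_0$ and $\hat k\ge C$,
$$C^{-1}\hat k^{-\gamma}\le\sup_D\mathcal E_D(k)\le C\hat k^{-\gamma},\qquad\gamma=\frac12+\frac{\sqrt\kappa}{\kappa+1}.$$
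For each such $k$, the lower bound holds at every subsystem for a DMPC problem (1) with $D\le C\log^3\hat k$. For that problem,
$$\|\mathbf u^i(k)-\mathbf u^i_\star\|\ge C^{-1}\hat k^{-\gamma}\,\|\mathbf u^i(1)-\mathbf u^i_\star\|>0.$$

**Theorem 2:** Under Assumption 2 and for $0<\beta L\le\beta_0$, the following claims hold.

(1) If $D\ge3$ and $\hat k\ge C^D$, then
$$\frac{e^{D/C}}{C\hat k}\le\mathcal E_D(k)\le\frac{C^D}{\hat k}.$$

(2) Let Assumption 1 hold, and let $\lambda_{\min}$ be the smallest positive entry of $\lambda_\star$ ($\infty$ if there is none). If $k\ge1$ and $\hat k\ge C\big(G/(L\lambda_{\min})\big)^{1/\gamma}$, then
$$\|\lambda^i(k)-\lambda_\star\|\le C(G/L)\,e^{-\hat k/C}.$$

**Theorem 3:** For every $\beta\in(0,2/L)$, the multiplier bounds of Theorems 1 and 2 hold for the iterates $[z_k]_+$ of (4), with constants depending only on $\kappa$ and $\beta L$. The worst-case objective gap over all dimensions is of order
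$$\frac{G^2}{L}\,k^{-(\sqrt\kappa+1)^2/(\kappa+1)}.$$

*Proof of Theorems 1–3:* The upper bounds are proved in Appendix II and the lower bounds in Appendix IV. ∎

**Remark 1:** A normalized accuracy $\varepsilon$ requires $\Theta(\varepsilon^{-1/\gamma})$ iterations. For $\kappa=4,9,100$, the exponent $\gamma$ is $0.9$, $0.8$ and about $0.599$. The network affects the constants but not the exponent. We do not optimize the constants or the threshold $\beta_0$.

**Remark 2:** Theorem 2(2) confirms, for small step-sizes, the $R$-linear convergence on each fixed problem stated in [1, Theorem 1]. The argument in [1] rests on error recursions whose proof is omitted, and it would bound the prefactor in terms of the initial errors. Theorem 2(1) excludes such a bound already for $D=3$.

**Remark 3:** The exponent $1/\gamma$ in Theorem 2(2) cannot be lowered. By (8) below, the problems used for Theorem 1 have $L\lambda_{\min}/G\ge\hat k^{-\gamma}/(C\log\hat k)$, and their error at iteration $k$ is still of order $\hat k^{-\gamma}$.

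## V. Construction of Slow DMPC Problems

In the following problems, the multipliers leave zero one after another. While one of them waits, its error pushes the accumulators of much later ones further down.

Index the coordinates by $0,\dots,d$, where $d=D-1\ge2$, and let $\mathbf e$ be the unit vector of coordinate $0$. Let $\eta\in(0,1)$. Let $\nu\in(0,1)$ be a small constant depending only on $\kappa$, to be fixed in Appendix IV. Take either $\Delta_j=\nu j^{-2/3}$ or $\Delta_j=\nu$, and set $\sigma_1=0$ and $\sigma_{j+1}=\sigma_j+\Delta_j$.

Define $\lambda_\star,q\succeq0$ by $\lambda_{\star0}=1$, $q_0=0$ and the tail norms
$$X_j:=\|\lambda_\star^{\ge j}\|=\eta e^{-\gamma\sigma_j},\qquad Y_j:=\|q^{\ge j}\|=e^{-\theta\sigma_j/2},\qquad1\le j\le d.\tag{7}$$
Then $X_0=\sqrt{1+\eta^2}$ and $Y_0=1$. The ratios $\omega_j=X_j/Y_j$ decrease, and $\omega_j=\eta e^{-c\sigma_j}$ for $j\ge1$. Since $2\gamma>1$,
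$$\lambda_{\star l}^2\ge\Delta_jX_j^2\qquad(0\le l<j\le d).\tag{8}$$

Put $\mathbf a_j^\pm=\lambda_\star^{\ge j}\pm\omega_jq^{\ge j}$ and $\mathcal K=\{u:\langle\mathbf a_j^+,u\rangle\le0,\ 0\le j\le d\}$. Define
$$f(\lambda)=\frac\mu2\|\lambda_\star-\lambda\|^2+\delta\,\|P_{\mathcal K}(\lambda_\star-\lambda)\|^2,\qquad f^i=f/M.\tag{9}$$

**Proposition 1:** (1) The functions (9) satisfy Assumption 1, $\nabla f(\lambda_\star)=0$, and
$$-\nabla f(\lambda_\star^{<j})=\lambda_\star^{\ge j}-\delta\omega_jq^{\ge j},\qquad0\le j\le d.\tag{10}$$

(2) For any ball containing $\mathbb B$, there is a DMPC problem (1) satisfying Assumption 1 whose dual functions equal (9), up to constants, on that ball. On that ball, the maximizer in (2) satisfies
$$\mu\|\lambda-\lambda_\star\|\le\|\mathbf u^i-\mathbf u^i_\star\|\le L\|\lambda-\lambda_\star\|.$$

*Proof:* See Appendix III. ∎

## VI. An Illustrative Example

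A single waiting period can be computed in closed form. Let $f$ be the quadratic with minimizer $\lambda_\star=(1,\eta)^\top$, where $0<\eta<\delta$, and Hessian $\begin{bmatrix}1&-\delta\\-\delta&1\end{bmatrix}$. While $z_2\le0$, the flow $\dot z=-\nabla f([z]_+)$ with $z(0)=0$ is
$$z_1(t)=(1-\delta\eta)(1-e^{-t}),\qquad z_2(t)=(1-\delta^2)\eta t-\delta z_1(t).$$
For $\kappa=9$ and $\eta=10^{-3}$, the second multiplier stays at zero until $t\approx2220$. The ordinary projected gradient flow has error at most $\|\lambda_\star\|e^{-\mu t}$, which is below $10^{-3}$ at $t=35$.

One waiting period thus gives an error $\eta$ at a time of order $1/\eta$. The chain in Section V amplifies this effect.

## VII. Conclusion

We found the exact worst-case order of the APDG algorithm and of constant-step dual averaging on the orthant for smooth, strongly convex problems. Windup makes the uniform rate polynomial, with an exponent set by the condition number alone. An iteration budget that is logarithmic in the accuracy therefore requires a different update, for example one that projects the stored variable as in [11].

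## Appendix I: Proof of Lemma 1

For a nonnegative sequence $a$, let $O_k(a)$ denote a quantity of norm at most $C\sum_{s=0}^k\rho^{k-s}a_s$. Here $\rho<1$ depends only on the network constants and may increase from line to line. This class is closed under bounded delays and under convolution with a geometric sequence.

***Part I.*** *Tracking and consensus errors.* Let $g_k=\sum_ig^i(k)$, $a_0=0$ and $a_k=\sum_i\|g^i(k)-g^i(k-1)\|$. Assumption 2 gives
$$\big|[\Phi(k,s)]_{ij}-y^i(k+1)/n\big|\le C\rho_0^{k-s},\qquad0\le s\le k+1.$$
Unrolling the last line of (3) therefore yields $d^i(k)=y^i(k)g_k/n+O_k(a)$. Hence $\bar z_k=\frac1n\sum_jz^j(k)$ satisfies
$$\bar z_{k+1}=\bar z_k-h_kg_k+\beta O_k(a),\qquad h_k=\frac1{n^2}\sum_j\alpha^j(k)y^j(k)\in[\beta/C,C\beta].$$

Unrolling the recursion for $z$ gives, for $i\le M$,
$$\frac{w^i(k+1)}{y^i(k+1)}=\bar z_k-\sum_{s<k}\sum_j\Big(\frac{[\Phi(k,s+1)]_{ij}}{y^i(k+1)}-\frac1n\Big)\alpha^j(s)d^j(s).$$
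Insert the formula for $d^j(s)$ and use $\|g_k-g_s\|\le\sum_{s<l\le k}a_l$. The right-hand side becomes $\bar z_k+\beta\varsigma^i_kg_k+\beta O_k(a)$, where the scalars $\varsigma^i_k$ are bounded in modulus by a constant $\bar\varsigma$.

***Part II.*** *A sequence that runs ahead of all subsystems.* Define
$$\zeta_k=\bar z_k-\beta\bar\varsigma g_k,\qquad\bar\lambda_k=[\zeta_k]_+,\qquad b_k=\|\bar\lambda_k-\bar\lambda_{k-1}\|\ \ (k\ge1),\qquad b_0=G.$$
Then $\zeta_0=0$, and
$$\zeta_{k+1}=\zeta_k-h_kg_k+\beta O_{k+1}(a),\tag{11}$$
$$\lambda^i(k+1)=[\zeta_k+s^i_kg_k]_++\beta O_k(a),\qquad0\le s^i_k\le2\beta\bar\varsigma.\tag{12}$$

For $s<0$, set $\zeta_s=g_s=0$ and $h_s=\beta$. For a sufficiently large constant $m$, (11) gives $\zeta_{k-m}=\zeta_k+\bar hg_k+\beta O_k(a)$ with a scalar $\bar h\ge2\beta\bar\varsigma$. Each entry of $s\mapsto[\zeta_k+sg_k]_+$ is monotone. Thus
$$\|\lambda^i(k+1)-\bar\lambda_k\|\le\|\bar\lambda_{k-m}-\bar\lambda_k\|+\beta O_k(a)=O_k(b+\beta a).\tag{13}$$

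Since $\lambda^i(1)=0$, we have $a_1\le b_0$. Together with (13) and Lipschitz continuity, this gives $a_{k+1}\le CS_k$ for all $k\ge0$, where $S_k=\sum_{s=0}^k\rho^{k-s}(b_s+\beta a_s)$. Consequently,
$$S_{k+1}\le(\rho+C\beta)S_k+b_{k+1}.$$
For small $\beta$, it follows that $a_{k+1}=O_k(b)$. By (13), $g_k-\nabla f(\bar\lambda_k)=O_k(b)$; at $k=0$ this follows from $b_0=G$.

Now (11), (13) and the Cauchy–Schwarz inequality give
$$\zeta_{k+1}=\zeta_k-h_k(\nabla f(\bar\lambda_k)-\xi_k),\qquad\|\xi_k\|^2+\|\lambda^i(k+1)-\bar\lambda_k\|^2\le CB_k,\tag{14}$$
where $B_k=\sum_{s=0}^k\rho^{k-s}b_s^2$. From (12), we also obtain
$$\|\lambda^i(k+1)-\bar\lambda_k\|\le C\beta\big(\|\nabla f(\bar\lambda_k)\|+\sqrt{B_k}\big).\tag{15}$$

***Part III.*** *Dissipation.* Let $F_k=f(\bar\lambda_k)-f(\lambda_\star)$. Since $\langle\zeta_{k+1}-\zeta_k,\bar\lambda_{k+1}-\bar\lambda_k\rangle\ge b_{k+1}^2$, smoothness gives
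$$F_{k+1}\le F_k-(1/h_k-L/2)b_{k+1}^2+\|\xi_k\|b_{k+1}.\tag{16}$$
Use $\|\xi_k\|b_{k+1}\le b_{k+1}^2/(4h_k)+Ch_kB_k$ and $B_{k+1}=\rho B_k+b_{k+1}^2$. For small $\beta$, the sequence $\Psi_k=F_k+B_k$ then satisfies
$$B_k+b_{k+1}^2\le C(\Psi_k-\Psi_{k+1}).\tag{17}$$

Complementarity and monotonicity of $\nabla f$ on the segment from $\lambda_\star$ to $0$ give $G\ge\mu\min\{\|\lambda_\star\|,3G/\mu\}$. Hence $\|\lambda_\star\|\le G/\mu$, $F_0\le G^2/(2\mu)$ and $\Psi_0\le\bar\Psi$. At nonnegative boundary points of $\mathbb B$, the objective gap exceeds $\bar\Psi$. By convexity, every $\bar\lambda_k$ lies in $\mathbb B$, so $\|\bar\lambda_k-\lambda_\star\|^2\le2\Psi_k/\mu$.

Set $t_k=\sum_{s<k}h_s$, interpolate $z(t_k)=\zeta_k$ linearly, and let $\Psi=\Psi_k$ on $[t_k,t_{k+1})$. On this interval, each entry of $\lambda(t)$ is monotone. This gives the first inequality in (5), and also $\|\xi(t)\|\le\|\xi_k\|+Lb_{k+1}$. Moreover, $\langle\dot z,\bar\lambda_{k+1}-\lambda(t)\rangle\ge0$, so
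$$F_{k+1}-F(t)\le\langle\nabla f(\bar\lambda_{k+1}),\bar\lambda_{k+1}-\lambda(t)\rangle\le(\|\xi_k\|+Lb_{k+1})b_{k+1}.$$
By (14) and (17), $\|\xi\|^2+[\Psi-F]_+\le C(\Psi_k-\Psi_{k+1})$ on the interval. Integrating and summing proves (5) with $K=C\beta$. The two bounds in claim (1) follow from (14) and (15).

For claim (2), take $\zeta_k=z_k$, $h_k=\beta$, $\xi_k=0$ and $B_k=0$. Then (16) implies (17) for every $\beta<2/L$, and the rest of Part III applies. ∎

## Appendix II: Proof of the Upper Bounds

By Lemma 1, all upper bounds in Theorems 1–3 follow from the next lemma.

**Lemma 2:** Under Assumption 1, every $K$-path with $K\le K_0$ has the following properties, with $C$ depending only on $\kappa$ and $K_0$.

1. $\Psi(t)\le C(1+t)^{-2\gamma}$ and $\int_t^\infty\|\xi\|\le C\sqrt K(1+t)^{-c/2}$.
2. $\Psi(t)\le C^D/t^2$.
3. $\Psi(t)\le Ce^{-t/C}$ for $t\ge C\lambda_{\min}^{-1/\gamma}$.

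*Proof:* For $\lambda'\succeq0$, the Fenchel coupling
$$V_{\lambda'}(z)=\tfrac12\|[z]_+-\lambda'\|^2+\langle[-z]_+,\lambda'\rangle\ge0\tag{18}$$
has gradient $[z]_+-\lambda'$. If $\lambda'\in\mathbb B$, strong convexity gives $\dot V_{\lambda'}\le f(\lambda')-f(\lambda)+\|\xi\|^2/(2\mu)$. By (5),
$$\int_t^{t'}\big(\Psi-f(\lambda')+f(\lambda_\star)\big)\le V_{\lambda'}(z(t))+C\Psi(t).\tag{19}$$
In particular, $V(t)=V_{\lambda_\star}(z(t))$ satisfies
$$(t'-t)\Psi(t')\le V(t)+C\Psi(t).\tag{20}$$

***Part I.*** *The dimension-free bound.* Let $g_\star=\nabla f(\lambda_\star)$, so that $g_\star\succeq0$ and $\langle g_\star,\lambda_\star\rangle=0$. The map $\nabla f-\mathrm{id}$ is $\delta$-Lipschitz on $\mathbb B$. Hence $v=z-\lambda_\star+tg_\star$ satisfies
$$\dot v=-\phi+p+\xi,\qquad\|p\|\le\delta\|\phi\|,\qquad\dot V\le\langle\phi,\dot v\rangle.$$
Direct expansion gives
$$N:=\langle v,\phi\rangle-V=\tfrac12\|\phi\|^2+t\langle g_\star,\lambda\rangle\ge0.\tag{21}$$

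Put $\tau=1+t$, $E=\|v\|^2+2\tau V$ and $w=v+\tau\phi$. Then
$$\|w\|^2=E+2\tau N+\tau^2\|\phi\|^2,\qquad\dot E\le-2N-2\tau\|\phi\|^2+2\langle w,p+\xi\rangle.$$
Since $\delta^2=\theta(2-\theta)$, Young's inequality gives
$$2\langle w,p\rangle\le\frac\theta\tau\|w\|^2+(2-\theta)\tau\|\phi\|^2.$$
The terms in $\|\phi\|^2$ cancel, and $\dot E\le\theta E/\tau+2\|w\|\|\xi\|$. Thus $\hat E=\tau^{-\theta}E$ satisfies
$$\dot{\hat E}\le2\hat E^{1/2}\tau^{-\theta/2}\|\xi\|+2\tau^c\|\phi\|\|\xi\|,\qquad V\le\tau^{-c}\hat E.\tag{22}$$

Suppose that $\Psi\le C\tau^{-a}$ for some $a\ge1$. On the block $2^m\le\tau\le2^{m+1}$, (5) gives
$$\|\phi\|\le C2^{-ma/2},\qquad\int\|\xi\|\le C\sqrt K\,2^{m(1-a)/2}.\tag{23}$$
Thus $\int_0^\infty\tau^{-\theta/2}\|\xi\|\le C$. Integrating (22) and absorbing the square root yields
$$\sup_{[0,t]}\hat E\le C+C\sum_{m\ge0:\,2^m\le\tau}2^{m(c+1/2-a)}.$$

By (20) at time $0$, we may take $a=1$. Since $c-1/2<c/2$, we obtain $\hat E\le C\tau^{c/2}$ and $V\le C\tau^{-c/2}$. Then (20) with $t'=2t+1$ allows $a=1+c/2$. For this value the sum converges, so $V\le C\tau^{-c}$. Another use of (20) gives $a=1+c=2\gamma$. Summing (23) completes claim (1).

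***Part II.*** *Fixed dimension.* Let $T_m$ be the first time at which $\Psi\le4^{-m}\bar\Psi$, and put $\ell_m=\sum_{s<m}2^{-s}(T_{s+1}-T_s)$. Integrating $\dot v$ gives $\|v(T_m)\|\le C(1+\ell_m)$. By (21), $V(T_m)\le C2^{-m}(1+\ell_m)$. Applying (19) with $\lambda'=\lambda_\star$ on $[T_m,T_{m+1}]$ shows that
$$1+\ell_{m+1}\le C(1+\ell_m).\tag{24}$$

Fix a large constant $\Gamma$. Call $m$ *regular* if the entries of $\lambda_\star$ not exceeding $\Gamma2^{-m}$ have joint norm at most $2^{-m}/\Gamma$. For each $l$,
$$\sum_{m:\,\lambda_{\star l}\le\Gamma2^{-m}}4^m\lambda_{\star l}^2\le\tfrac43\Gamma^2.$$
Hence at most $\frac43\Gamma^4D$ indices are not regular.

For regular $m$, obtain $\lambda'$ from $\lambda_\star$ by setting these small entries to zero. If $\Gamma$ is large enough, (5) shows that $z(T_m)$ is positive on the support of $\lambda'$. Thus $V_{\lambda'}(z(T_m))\le C4^{-m}$. By complementarity and smoothness,
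$$f(\lambda')-f(\lambda_\star)\le4^{-m}/\Gamma^2\le4^{-m}\bar\Psi/8.$$
Now (19) gives $T_{m+1}-T_m\le C$, so $\ell_{m+1}\le\ell_m+C2^{-m}$. Using (24) at the remaining indices, we obtain $\ell_m\le C^D$. Hence $T_m\le2^mC^D$, which proves claim (2).

***Part III.*** *The linear phase.* By claim (1), $\|\phi(t)\|<\lambda_{\min}$ for $t\ge C\lambda_{\min}^{-1/\gamma}$. Then $V=\frac12\|\phi\|^2\le C\Psi$. By (20), $\Psi$ is halved on every subsequent interval of a fixed length. This proves claim (3). ∎

## Appendix III: Proof of Proposition 1

*Step 1: The gradients.* The function $\frac12\|P_{\mathcal K}(\cdot)\|^2$ is convex with gradient $P_{\mathcal K}$. Thus $f$ is $\mu$-strongly convex and $L$-smooth, with $\nabla f(\lambda_\star)=0$ and $\|\nabla f(0)\|\le2\sqrt2<G$.

For $m=\max\{j,l\}$, monotonicity of the ratios $\omega_j$ and the Cauchy–Schwarz inequality give
$$\langle\mathbf a_j^+,\mathbf a_l^-\rangle=-|\omega_j-\omega_l|X_mY_m+(\omega_j-\omega_l)\langle\lambda_\star^{\ge m},q^{\ge m}\rangle\le0,$$
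with equality for $j=l$. So $\mathbf a_j^-\in\mathcal K$, the vector $\mathbf a_j^+$ lies in the polar cone, and the two are orthogonal. Therefore $P_{\mathcal K}\lambda_\star^{\ge j}=\mathbf a_j^-/2$, which proves (10).

*Step 2: The plant.* Take identical subsystems and horizon one. Write the input as $u=(u',u''+\mathbf 1)\in\mathbb R^{2D}$, and put
$$\bar u=(\mu\lambda_\star,\ 2\delta\lambda_\star+\mathbf 1),\qquad R=\frac1M\operatorname{diag}\Big(\frac I{4\mu},\frac I{8\delta}\Big).$$
The state is $(s,x')\in\mathbb R\times\mathbb R^{2D}$, with the stable dynamics $s^+=0$ and $x'^+=u-2s\bar u$. The stage weights are $\operatorname{diag}(1,R)$ and $R$. The Riccati solution is $\operatorname{diag}(1+2\bar u^\top R\bar u,R)$, with feedback $u=s\bar u$. Let
$$\mathfrak g^i=\big(s(\mathbf b-\mathbf 1)+[I\ \ I]u\big)/M.$$

The input set is the intersection of a large box with $\{u''\in\mathcal K\}$. It contains the origin in its interior, because the $\mathbf a_j^+$ are nonnegative and nonzero. Take a still larger box as the state set, and its part with $|s|\le s_0$ as the terminal set. For small $s_0>0$, this set is invariant under the feedback and meets the input and tightened global constraints required in [1].

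At the state $(1,0)$, the state and terminal constraints are inactive. Moreover, $\mathfrak g^i-\mathbf b/M=(u'+u'')/M$, and
$$MJ^i=\frac{\|u'\|^2}{2\mu}+\frac{\|u''\|^2}{4\delta}-\lambda_\star^\top(u'+u'')+\text{const}.$$
The total dual gradient is therefore globally Lipschitz with constant $\mu+2\delta=L$. If the input box is large enough, the maximizer on the given ball is
$$u'=\mu(\lambda_\star-\lambda),\qquad u''=2\delta P_{\mathcal K}(\lambda_\star-\lambda).$$
Substitution gives (9) and the input bounds. ∎

## Appendix IV: Proof of the Lower Bounds

### A. Preliminaries

Let $m_l=\sigma_l+\Delta_l/2$. For $1\le l<d$, (7) gives
$$\lambda_{\star l}^2=2\eta^2e^{-2\gamma m_l}\sinh(\gamma\Delta_l),\qquad q_l^2=2e^{-\theta m_l}\sinh(\theta\Delta_l/2).$$
For $1\le l\le d$, define $\bar\sigma_l$ by
$$\lambda_{\star l}/q_l=(\delta\eta/\theta)\,e^{-c\bar\sigma_l}.$$
Since $2\gamma/\theta=\delta^2/\theta^2>1$, we have $\bar\sigma_l=m_l+\mathcal O(\Delta_l^2)$ for $l<d$, and $\bar\sigma_d=\sigma_d+c^{-1}\log(\delta/\theta)$. Also, $q_l\ge C^{-1}e^{-\theta\sigma_l/2}\Delta_l^{1/2}$ for $1\le l\le d$.

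Put $H_j=\exp(24\sum_{l\le j}\Delta_l^2)$, and note that $\sum_{l\le j}\Delta_l^2\le\nu\sigma_{j+1}$. We fix $\nu$ so small that
$$|\bar\sigma_l-m_l|\le\frac{\Delta_l}8\ \ (l<d),\qquad\bar\sigma_d\ge m_d,\qquad\theta e^{c\nu}\le1-\frac c2,\qquad H_j\le2e^{\theta c\sigma_j/4}.\tag{25}$$

**Lemma 3:** Let $z$ be a $K$-path for (9) with $K\le K_0$, and let $Z_0>0$. There are $\epsilon_0>0$ and $C_*$, depending only on $\kappa,K_0,Z_0$, with the following property. Suppose that $\eta\le\epsilon_0$ and, for some $t_\circ$,
$$\|z(t_\circ)-(\mathbf e-Z_0q)\|+\int_{t_\circ}^\infty\|\xi\|\le\epsilon_0.\tag{26}$$
Then, for $1\le t\le e^{\sigma_d}/(C_*H_d\eta)$,
$$\|\phi(t_\circ+t)\|\ge X_d/C_*,\qquad\sqrt{\Psi(t_\circ+t)}\le C_*\big(\|\phi(t_\circ+t)\|+1/t\big).$$

*Proof:* Shift time so that $t_\circ=0$; the inequalities (5) remain valid. Set $T_0=0$. For $1\le j<d$, *stage $j$* starts at $T_{j-1}$ and ends at the first subsequent time $T_j$ with $z_j=0$. In stage $j$, define
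$$r=\lambda-\lambda_\star^{<j},\qquad\dot Z=\delta\omega_j,$$
where $Z$ is continuous and $Z(0)=Z_0$. Define $\sigma(t)$ by $e^{c\sigma}=\delta\eta t/(\theta Z)$, with $\sigma(0)=-\infty$.

Integrate $\dot z$ using (10), $L\le2$ and (26). For $l\ge j$, the entry $z_l$ differs from $t\lambda_{\star l}-Zq_l$ by at most $\mathcal R(t)=\epsilon_0+2\int_0^t\|r\|$. Equivalently,
$$\big|z_l-Zq_l\big(e^{c(\sigma-\bar\sigma_l)}-1\big)\big|\le\mathcal R(t).\tag{27}$$
We argue until stage $d-1$ ends or $\mathcal R$ reaches a small constant $\epsilon_1$. The constants $C$ below do not depend on $\epsilon_0$, $\epsilon_1$, $\eta$ or $d$.

*Step 1: The release times.* We show by induction that $\sigma\le\sigma_{j+1}$ in stage $j$, and that $|\sigma(T_j)-m_j|\le\Delta_j/4$ at its end. The induction hypothesis gives $\sigma\le\sigma_j$ at the start of stage $j$.

Let $\chi=t\dot Z/Z=\theta e^{c(\sigma-\sigma_j)}$. While $\sigma\le\sigma_{j+1}$, (25) gives $\chi\le1-c/2$, and
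$$t\dot\sigma=\frac{1-\chi}c\in\Big[\frac12,\frac1c\Big],\qquad\frac{\mathrm d\log Z}{\mathrm d\sigma}=\frac{c\chi}{1-\chi}.$$
The last expression equals $\theta$ at $\sigma=\sigma_j$ and is $4$-Lipschitz in $\sigma$.

In stage $1$, we have $Z(1-\chi)=Z_0$. In stage $j\ge2$, we have $\sigma\in[\sigma_{j-1},\sigma_{j+1}]$ and $\Delta_{j-1}\le2\Delta_j$, so $\log Z-\theta\sigma$ changes by at most $24\Delta_j^2$. Therefore, in stage $j$,
$$(CH_j)^{-1}\le Ze^{-\theta\sigma_j}\le CH_j.\tag{28}$$

Let $\Lambda=c^{-1}\log(1/\theta)$. Call an index $l\ge j$ *near* if $\sigma_l\le\sigma_j+\Lambda$, and *far* otherwise. For near $l$, (25) and (28) give
$$Zq_l\Delta_l\ge C^{-1}e^{\theta\sigma_l/4}\Delta_l^{3/2}\ge C^{-1}.$$
We can thus fix $\epsilon_1$ so that, by (27), $z_l$ has the strict sign of $\sigma-\bar\sigma_l$ whenever $l$ is near and $|\sigma-\bar\sigma_l|\ge\Delta_l/8$.

It follows that $z_j<0$ at the start of the stage, and that the stage ends with $|\sigma-\bar\sigma_j|<\Delta_j/8$. By (25), this closes the induction. It also follows that $z_l\le0$ for every near $l$ throughout the stage.

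Now use $t=\theta Ze^{c\sigma}/(\delta\eta)$ and $\theta+c=1$. Throughout stage $j$, we have $t\le CH_je^{\sigma_j}/\eta$. In a completed stage, $\sigma$ crosses $[\sigma_j,\sigma_j+\Delta_j/4]$, so
$$T_j\ge\frac{e^{\sigma_j}}{CH_j\eta},\qquad T_j-T_{j-1}\ge\frac{\Delta_je^{\sigma_j}}{CH_j\eta}.\tag{29}$$

*Step 2: Dissipation within a stage.* By (10), the entries of $\nabla f(\lambda_\star^{<j})$ of index $l<j$ vanish. For near $l$, we have $r_l=0$. For far $l$, we have $r_l\ge0$ and $\lambda_{\star l}/q_l\le\delta\omega_j$. Hence $\langle r,\nabla f(\lambda_\star^{<j})\rangle\ge0$, and $W=V_{\lambda_\star^{<j}}(z)$ satisfies
$$\dot W\le-\mu\|r\|^2+\|r\|\|\xi\|.\tag{30}$$

Put $U=W+\Psi$ and $S=\|r\|^2+[\Psi-2X_j^2]_+$. We have $F\le\|\phi\|^2\le2X_j^2+2\|r\|^2$. For $t\le t'$ in the same stage, (5) and (30) therefore give
$$U(t')\le CU(t),\qquad\int_t^{t'}S\le CU(t).\tag{31}$$
If $z_l>0$ for all $l<j$, then $W=\frac12\|r\|^2$ by (18), and so
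$$U\le2X_j^2+S.\tag{32}$$

*Step 3: The first stage.* While $\|r\|<1$, we have $z_0>0$, and (30) becomes $\frac{\mathrm d}{\mathrm dt}\|r\|\le-\mu\|r\|+\|\xi\|$. By (26), it follows that $\|r\|\le\epsilon_0<1$ and $\int\|r\|\le\epsilon_0/\mu$ in stage $1$.

Thus (32) holds throughout this stage. Averaging in (31) gives
$$U(t')\le C\big(X_1^2+U(t)/(t'-t)\big).$$
Apply this on $[0,t/2]$ and on $[t/2,t]$, using $U(0)\le C$. We get
$$U(t)\le C(X_1^2+t^{-2})\qquad(t\ge1\text{ in stage }1).\tag{33}$$
By (29), and for small $\epsilon_0$, $U\le C_1X_1^2$ at the end of stage $1$. We take $C_1$ to be at least three times the constant in (31).

*Step 4: The later stages.* Suppose that $U\le C_1X_{j-1}^2$ at the end of stage $j-1$. At the change of stage, $z_{j-1}=0$, so $W$ jumps by $\lambda_{\star,j-1}^2/2$. By (31), in stage $j$,
$$U\le CC_1X_j^2,\qquad\int S\le CC_1X_j^2.\tag{34}$$

If the stage is completed, (29) shows that at some time in it
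$$S\le CC_1X_j^2\,\eta H_je^{-\sigma_j}/\Delta_j<\Delta_jX_j^2.$$
The last inequality holds for all $j$ once $\epsilon_0$ is small, because $\inf_j\Delta_j^2e^{\sigma_j}/H_j>0$. At that time, (8) gives $z_l>0$ for all $l<j$, and (32) gives $U\le3X_j^2$. By (31), $U\le C_1X_j^2$ at the end of the stage. Hence (34) holds in every stage $j\ge2$.

By (34) and the Cauchy–Schwarz inequality, stage $j\ge2$ contributes at most
$$C(H_je^{\sigma_j}/\eta)^{1/2}X_j=C\sqrt{\eta H_j}\,e^{-c\sigma_j/2}$$
to $\int\|r\|$. These terms are summable by (25). Thus $\mathcal R\le C(\epsilon_0+\sqrt\eta)<\epsilon_1$ for small $\epsilon_0$, and all $d-1$ stages are completed.

In stage $j$, all near multipliers vanish, so $\|\phi\|^2\ge(1-e^{-2\gamma\Lambda})X_j^2$. The lemma follows from this bound, (29) with $j=d-1$, (33) and (34). ∎

### B. Proof of the Lower Bounds in Theorems 1–3

*Step 1: Reaching condition (26).* The map $P_{\mathcal K}$ is positively homogeneous and nonexpansive, $\|\lambda_\star-\mathbf e\|=\eta$, and $-\mathbf e\in\mathcal K$. Together with (10) for $j=0$, this gives
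$$-\nabla f((1-s)\mathbf e)=\begin{cases}s(\mathbf e-\delta q)+\mathcal O(\eta),&0\le s\le1,\\ Ls\,\mathbf e+\mathcal O(\eta),&-1\le s\le0.\end{cases}\tag{35}$$

For APDG, take $K_0=1$ and $Z_0=\delta$. Lemmas 1 and 2 give $\int_0^\infty\|\xi\|\le C\sqrt\beta$. By (35) and Grönwall's inequality,
$$\|z(t)-(1-e^{-t})(\mathbf e-\delta q)\|\le Ce^{2t}(t\eta+\sqrt\beta).$$
First choose $t_\circ$ large, using Lemma 2(1) for the integral in (26). Then choose $\eta_0$ and $\beta_0$ small. Condition (26) now holds for all $\eta\le\eta_0$, all $d$ and all $\beta L\le\beta_0$.

For (4), define $s_0=1$ and
$$s_{k+1}=\begin{cases}(1-\beta)s_k,&s_k\ge0,\\(1-\beta L)s_k,&s_k<0.\end{cases}$$
Since $\beta<2/L$, we have $|s_k|\le1$, and $s_k\to0$ geometrically. By (35) and induction,
$$\Big\|z_k-(1-s_k)\mathbf e+\beta\delta\sum_{l<k}[s_l]_+\,q\Big\|\le C^k\eta.$$
Take $Z_0=\beta\delta\sum_{l\ge0}[s_l]_+>0$. Condition (26) follows by choosing first $t_\circ$ large and then $\eta_0$ small.

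*Step 2: Choosing the problem.* Let $t=t_{k-1}-t_\circ$ for APDG and $t=\beta k-t_\circ$ for (4). If $\hat k\ge C$, then $t\ge1$, and $t$ is within a constant factor of $\hat k$.

For Theorem 1, take $\Delta_j=\nu j^{-2/3}$ and $\eta=\eta_0$. The sequence $H_j$ is then bounded. Let $d\ge2$ be the smallest integer with $e^{\sigma_d}\ge C_*H_d\eta t$. Then $e^{\sigma_d}\le Ct$ and $d\le C\log^3\hat k$. Lemma 3 gives
$$\|\phi(t_\circ+t)\|\ge C^{-1}t^{-\gamma}.$$

For Theorem 2(1), take $\Delta_j=\nu$, $d=D-1$ and $\eta=e^{\sigma_d}/(C_*H_dt)$. If $\hat k\ge C^D$, then $\eta\le\eta_0$. Lemma 3 and (25) give
$$\|\phi(t_\circ+t)\|\ge\frac{e^{\theta\sigma_d/2}}{CH_dt}\ge\frac{e^{D/C}}{Ct}.$$

These are the distance bounds of Theorem 3. Its lower bound on the objective gap follows from strong convexity.

*Step 3: Passing to the subsystems.* In both cases $\|\phi(t_\circ+t)\|\ge1/(Ct)$. Lemma 3 therefore gives $\sqrt\Psi\le C\|\phi\|$ at that time. Since $\nabla f(\lambda_\star)=0$, Lemma 1 yields, for every $i\le M$,
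$$\|\lambda^i(k)-\lambda_\star\|\ge(1-C\beta)\,\|\phi(t_{k-1})\|.$$
Decrease $\beta_0$ so that the factor is at least $1/2$.

By (5) and (6), all iterates lie in a fixed ball. Proposition 1(2) gives a DMPC problem with the same gradients on that ball, and hence with the same iterates. Its input bounds and $\lambda^i(1)=0$ give the last claim of Theorem 1. ∎
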